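# An Asynchronous Auction for Nonlinear Resource Allocation under Undetectable Link Failures, with Upper and Lower Message Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract—** In nonlinear resource allocation, sources divide a total supply $S$ among tasks with convex non-increasing costs, over a bipartite network with arc set $E$ and arbitrary positive gains. The asynchronous auction of Bangla and Castañón terminates finitely with duality gap at most $\varepsilon S$, provided all information eventually arrives. Assuming a known bound $C$ on marginal values, we give an auction that attains this gap with $O(|E|(C/\varepsilon)^3\log(2C/\varepsilon))$ messages, whatever the delays. It also tolerates any number of permanent, undetectable link failures and node crashes. At every moment, no reallocation of $\ell_1$-length $d$ on the arcs without messages in transit improves the cost by more than $\varepsilon d+\delta S$. Maintaining this property takes $O(|E|C^3\varepsilon^{-2}\delta^{-1}\log(2C/\delta))$ messages, and the logarithm disappears if $S/|E|$ is known. For $\varepsilon\le C/72$, $\delta\le\varepsilon^2/C$ and sufficiently many arcs, we prove the matching lower bound $\Omega(|E|C^3\varepsilon^{-2}\delta^{-1})$. It applies to deterministic message-driven protocols in which the flow on an arc changes only when a message crosses that arc.

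## I. INTRODUCTION

The nonlinear resource allocation problem (RAP) asks how to divide several divisible resources among tasks, when resources differ in effectiveness and tasks have diminishing returns. It arises in search planning, sensor management and market equilibrium.

Auction methods for RAP descend from Bertsekas's assignment algorithm, whose asynchronous form was studied in [3]. Tseng and Bertsekas [4] treated convex costs on networks with gains. Bangla and Castañón [2] gave a pseudo-polynomial synchronous auction for RAP. Centralized algorithms of high accuracy are due to Végh [5] and, more recently, Jiang, Li, Sidford and Zhang [6]. For packing and covering linear programs there are distributed algorithms with polylogarithmically many rounds at fixed accuracy [7], [8], [9].

In a distributed system, a node may be unable to tell a slow neighbor from a failed one. A synchronizer [10] can run a round-based algorithm under arbitrary finite delays, but it blocks on a silent link. Its extension to changing networks [11] requires nodes to be told the status of their links. Asynchronous optimization methods such as [12], [13] obtain rates from restrictions on the delays, and failure-resilient allocation methods such as [14] rely on recurring connectivity.

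The closest result to ours is that of Bangla and Castañón [1]. Their totally asynchronous RAP Auction terminates in finite time with duality gap at most $\varepsilon S$, assuming that sources keep bidding, bids are processed and outdated prices are eventually replaced. They give no bound on the number of bids. Moreover, one undelivered bid can immobilize the whole supply of a source.

We strengthen this result in three ways, using a new algorithm called Robust RAP Auction. Throughout, $C$ is a known bound on marginal values, and the flow on an arc changes only when a message is delivered on it.

1. **An explicit bound.** The same gap is reached with $O((C/\varepsilon)^3\log(2C/\varepsilon))$ messages per arc on average. Apart from $C/\varepsilon$, this does not depend on the network, the data or the delays (Corollary 1).
2. **No fairness assumption.** The message bound holds under every schedule. The allocation is always nearly optimal on the arcs with no message in transit, given the flows on the other arcs (Proposition 3).
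3. **A lower bound.** This guarantee has a slackness parameter $\varepsilon$ and an additive parameter $\delta$. For $\varepsilon\le C/72$, $\delta\le\varepsilon^2/C$ and sufficiently many arcs, our message bound is optimal among deterministic message-driven protocols up to a logarithm. It is optimal up to a constant when $S/|E|$ is known (Proposition 4).

These results have limits. We recover the duality gap of [1] but not its exact $\varepsilon$-complementary slackness; Corollary 2 shows that an additive term is unavoidable in our guarantee. For $\delta=\varepsilon$, our bounds leave the exponent of $C/\varepsilon$ between two and three. We also do not claim the best dependence on accuracy for reliable networks, where nodes can wait for one another.

Several ingredients have precedents. Driving flow by the levels of small buffers is the idea of the slide protocol [15] and of Awerbuch and Leighton [16]. Charging errors from outdated information against progress follows Cheung and Cole [12]. Blikstad and Kiss [17] use a related cap on the number of updates at a vertex in incremental matching.

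Section II states the problem. Section III presents the model and the algorithm, and Section IV analyzes the algorithm. Section V proves the lower bound, and Section VI concludes.

## II. NONLINEAR RESOURCE ALLOCATION

Let $G=(W,T,E)$ be a bipartite graph without isolated nodes. Source $i\in W$ has supply $s_i>0$, arc set $E_i$ and degree $d_i$. Arc $e=(i,j)$ has gain $c_e>0$. Sink $j\in T$ has arc set $E_j$ and a closed, convex, non-increasing cost $f_j:\mathbb R_+\to\mathbb R$. Write $S=\sum_i s_i$.

An *allocation* is a vector $x\ge0$ with $\sum_{e\in E_i}x_e\le s_i$ for all $i$. RAP is the problem of minimizing, over allocations,

$$F(x)=\sum_{j\in T}f_j(z_j(x)),\qquad z_j(x)=\sum_{e\in E_j}c_ex_e. \tag{1}$$

In [1] all supply must be assigned. This is equivalent, since placing unassigned supply on arbitrary arcs cannot increase the cost.

As in [1], the right derivatives $f_j^+(0)$ are finite. We fix $C>0$ such that

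$$-c_ef_j^+(0)\le C\qquad\forall\, e=(i,j)\in E.$$

Neither differentiability nor strict convexity is assumed. For prices $p\ge0$, the dual function

$$q(p)=\sum_j\inf_{z\ge0}\{f_j(z)+p_jz\}-\sum_i s_i\max_{e=(i,j)\in E_i}c_ep_j$$

is a lower bound on the optimal cost.

A pair $(x,p)$ satisfies *$\varepsilon$-complementary slackness* ($\varepsilon$-CS) if two conditions hold. First, $-p_j$ is a subgradient of $f_j$ at $z_j(x)$ for every $j$. Second, every arc $e=(i,j)$ with $x_e>0$ has $c_ep_j\ge\mu_i-\varepsilon$, where $\mu_i=\max_{(i,k)\in E}c_{ik}p_k$. The following standard consequence motivates our guarantee.

**Proposition 1:** If $x$ assigns all supply and $(x,p)$ satisfies $\varepsilon$-CS, then $F(x)\le F(y)+\varepsilon\|x-y\|_1$ for every allocation $y$.

*Proof:* The subgradient inequality gives $F(x)-F(y)\le\sum_ec_ep_j(y_e-x_e)$. Each term is at most $\mu_i(y_e-x_e)+\varepsilon|y_e-x_e|$. Finally, $\sum_{e\in E_i}(y_e-x_e)\le0$ for each $i$. ∎

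## III. ROBUST RAP AUCTION

We use the following model of computation.

- Each arc carries a first-in first-out channel in each direction. Serial numbers can supply this order if the network does not.
- Initially $x=0$, and each node may send finitely many messages.
- A *step* delivers one message. Its receiver computes and sends finitely many messages. Arithmetic on real numbers is exact.
- The flow $x_e$ can change only in a step that delivers a message on $e$.
- An adversary chooses the *schedule* of deliveries. It may leave any channel unserved forever.

Thus link failures, crashes and late starts are all particular schedules, and no node is notified of them. An arc is *idle* if both of its channels are empty, and *busy* otherwise. A busy arc may have failed, in which case its flow is fixed for good. We therefore compare $x$ with allocations that keep these flows.

**Definition:** A protocol is *$(\varepsilon,\delta)$-robust* if, after every finite sequence of steps, $x$ is an allocation and

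$$F(x)\le F(y)+\varepsilon\|x-y\|_1+\delta S \tag{2}$$

for every allocation $y$ that agrees with $x$ on all busy arcs.

The auction of [1] lacks this property. Take one source and two sinks, with unit gains and costs $-z$. The first bid offers the entire supply to one sink. If it is never delivered, the other arc remains unused, and (2) fails whenever $\varepsilon+\delta<1$.

Let $0<\varepsilon,\delta\le C$. We first change units. Divide the costs, $\varepsilon$ and $\delta$ by $C$. At sink $j$, let $\bar c_j$ be the largest incident gain, replace $c_e$ by $c_e/\bar c_j$, and replace $f_j(z)$ by $f_j(\bar c_jz)$. Then $C=1$, all gains are at most $1$, and

$$U_j(z)=f_j(0)-f_j(z)$$

is concave, non-decreasing and 1-Lipschitz. Set

$$\eta=\varepsilon/3,\qquad \rho=\eta\delta/50,\qquad \kappa=\lceil 1/(\eta\rho)\rceil .$$

Sources move supply in small lots and have at most one unanswered bid on each arc. Source $i$ stores:

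- $\ell_i$: its current *lot*, initially $\rho s_i/d_i$;
- $u_e$: the planned flow on $e\in E_i$, initially $0$;
- $v_e$: the last *quote* received on $e$;
- $\lambda_e$: the lot announced in its last bid on $e$;
- a mark, *open* or *closed*, for each arc.

The surplus $g_i=s_i-\sum_{e\in E_i}u_e$ is treated as the planned flow on a fictitious arc, the *reserve*, whose quote is always $0$. To *bid on* $e$ means to set $\lambda_e=\ell_i$, send $(u_e,\lambda_e)$ on $e$, and close $e$. Initially, each source bids on all its arcs.

**Bidding Procedure** (source $i$ receives a message on $e$):

1. If the message is a quote, store it as $v_e$ and open $e$.
2. *Refresh.* If the message is an alarm and $e$ is open, bid on $e$. An alarm on a closed arc is ignored.
3. Repeat the following while either applies, giving priority to (a).

   (a) *Announcement.* If an open arc $a$ has $\lambda_a\ne\ell_i$, bid on $a$.

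   (b) *Transfer.* Suppose $a$ is an open arc or the reserve, $b$ is an open arc, $u_a\ge\ell_i$ and $v_b\ge v_a+\eta$. Move $\ell_i$ from $u_a$ to $u_b$. Bid on $b$, and also on $a$ unless it is the reserve.

The loop is finite because every pass closes an arc. Refreshes and transfers are called *moves*.

**Doubling Rule:** Immediately after every $(\kappa d_i)$-th move, source $i$ doubles $\ell_i$. If then $d_i\ell_i\ge\eta s_i$, the source *retires*: it takes no further action and leaves its flows in place.

A sink computes its price by averaging marginal utility over a window. The window is wide enough that one lot from every neighbor has little effect on the price. Sink $j$ stores copies $\hat u_e,\hat\lambda_e$ for $e\in E_j$. All its variables, including $p_j$, are initially zero, and no arc is initially armed.

**Allocation Procedure** (sink $j$ receives a bid $(u,\lambda)$ on $e$):

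1. Set $\hat u_e=u$, $\hat\lambda_e=\lambda$ and $x_e=\max\{u-\lambda,0\}$.
2. Compute
$$\hat z_j=\sum_{a\in E_j}c_a\hat u_a,\qquad L_j=\sum_{a\in E_j}\hat\lambda_a,\qquad w_j=4L_j/\eta,$$
$$p_j=\frac{U_j(\hat z_j+w_j)-U_j(\hat z_j)}{w_j}. \tag{3}$$
3. Send the quote $c_ep_j$ on $e$, record $\pi_e=p_j$, and *arm* $e$.
4. On every armed arc $a$ with $|p_j-\pi_a|>\eta$, send an alarm and disarm $a$.

Prices and quotes lie in $[0,1]$. Unlike the prices in [1], they can both rise and fall.

If $S/|E|$ is known, we can use a *fixed-lot version*. Every source keeps $\ell_i=\rho S/|E|$, and there is no doubling or retirement.

## IV. VALIDITY AND CONVERGENCE

No assumption on the schedule is made in this section. All statements refer to the state after an arbitrary finite sequence of steps.

**Proposition 2:** Both versions have the following properties.

1. At most one bid is in transit on each arc. When a move bids on $e$, its lot is the one announced in the preceding bid on $e$, and $v_e$ is the answer to that bid.
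2. For $e\in E_i$, we have $0\le u_e-x_e\le2\ell_i$. In particular, $x$ is an allocation.
3. If $i$ has not retired and $e=(i,j)$ is idle, then $e$ is open, $\hat u_e=u_e$, $\hat\lambda_e=\ell_i$ and $|v_e-c_ep_j|\le\eta$.

*Proof:* A bid closes its arc, and only the answering quote reopens it. Announcements have priority over transfers and are exhausted before a non-retired source ends its step. Hence all its open arcs have $\lambda_e=\ell_i$ between steps and whenever it makes a move. This proves 1).

The value $u_e$ changes only together with a bid on $e$. By 1), $|u_e-\hat u_e|\le\hat\lambda_e\le\ell_i$. Since $u_e\ge0$ and $x_e=\max\{\hat u_e-\hat\lambda_e,0\}$, the inequalities in 2) follow. Also $g_i\ge0$, so $x$ is an allocation.

On an idle arc, the last bid and its answer have both been delivered. The arc is therefore open and the copies are current. An alarm sent after that answer would have been delivered too, and would have caused another bid. So the arc is still armed, and $|p_j-\pi_e|\le\eta$. This proves 3). ∎

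The next proposition is our main result. It is stated in the original units.

**Proposition 3:** Let $0<\varepsilon,\delta\le C$. Robust RAP Auction is $(\varepsilon,\delta)$-robust, and under every schedule it sends

$$O\!\left(|E|\,\frac{C^3}{\varepsilon^2\delta}\,\log\frac{2C}{\delta}\right)$$

messages, each containing at most two numbers. A node needs only its local data and $\varepsilon,\delta,C$. The fixed-lot version, which also needs $S/|E|$, is $(\varepsilon,\delta)$-robust and sends $O(|E|C^3/(\varepsilon^2\delta))$ messages.

*Proof:* We work in the normalized units. Let $\Lambda=\sum_id_i\ell_i$. Let $V$ and $R$ be the sums of the lots of all transfers and of all refreshes so far, respectively. Lemma 1 below shows that

$$\Lambda\le\eta\delta S/10,\qquad V+R\le4S/\eta. \tag{4}$$

*Messages.* Each bid produces at most one quote, and each quote is followed by at most one alarm before the next quote on its arc. So the number of messages is at most three times the number of bids.

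Under the doubling rule, source $i$ bids with at most $\lceil\log_2(50/\delta)\rceil$ different lots. For each lot it makes at most $d_i$ initial bids or announcements, and at most $\kappa d_i$ moves. Each move sends at most two bids. The number of messages is therefore at most

$$3(2\kappa+1)\,|E|\,\lceil\log_2(50/\delta)\rceil,\qquad\text{where }\kappa=\lceil450/(\varepsilon^2\delta)\rceil.$$

With fixed lots, (4) allows at most $4\kappa|E|$ moves, and hence at most $3(8\kappa+1)|E|$ messages.

*Error at a sink.* Suppose $j$ has received a bid. The function $\phi(z)=U_j(z)-p_jz$ is concave and 1-Lipschitz. By (3) it takes equal values at $\hat z_j$ and $\hat z_j+w_j$, so it attains its maximum between them. Since $0\le\hat z_j-z_j(x)\le L_j$,

$$\sup_{z\ge0}\phi(z)-\phi(z_j(x))\le w_j+L_j\le5L_j/\eta. \tag{5}$$

Let $y$ be an allocation that agrees with $x$ on busy arcs. A sink that has received no bid has only busy arcs and contributes nothing to $F(x)-F(y)$. Summing (5) over the other sinks and using $\sum_jL_j\le\Lambda$ gives

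$$F(x)-F(y)\le\sum_{e=(i,j)}c_ep_j(y_e-x_e)+5\Lambda/\eta. \tag{6}$$

*Error at a source.* Put $\Delta_i=\sum_{e\in E_i}|y_e-x_e|$. We claim that

$$\sum_{e=(i,j)\in E_i}c_ep_j(y_e-x_e)\le3\eta\Delta_i+d_i\ell_i/\eta. \tag{7}$$

If $i$ has retired, the left side is at most $s_i\le d_i\ell_i/\eta$.

Otherwise no transfer is available at $i$. Let $\mu\in[0,1]$ be the largest quote among its open arcs and its reserve. Only idle arcs contribute to (7), and they are open, so $v_e\le\mu$. If $y_e<x_e$, then $x_e>0$, and Proposition 2 gives $u_e>\ell_i$. The absence of a transfer then implies $v_e>\mu-\eta$. Together with $|v_e-c_ep_j|\le\eta$, this bounds the left side of (7) by

$$2\eta\Delta_i+\mu\sum_{e\in E_i}(y_e-x_e).$$

If $g_i\ge\ell_i$, then $\mu<\eta$, and the last term is at most $\eta\Delta_i$. If $g_i<\ell_i$, the last term is at most

$$g_i+\sum_{e\in E_i}(u_e-x_e)\le3d_i\ell_i\le d_i\ell_i/\eta.$$

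This proves (7). Combining (4), (6) and (7),

$$F(x)-F(y)\le\varepsilon\|x-y\|_1+6\Lambda/\eta\le\varepsilon\|x-y\|_1+\delta S.\qquad∎$$

**Lemma 1:** Inequalities (4) hold in both versions.

*Proof:* We first bound the effect of outdated prices, and then compare it with the progress made by transfers.

*1) Price variation.* Consider a step at a sink that changes $(\hat z,L,w,p)$ to $(\hat z',L',w',p')$. Lots never decrease, so $w'\ge w$. The identity $wp=U(\hat z+w)-U(\hat z)$ also holds initially. Hence

$$\begin{aligned}w'(p'-p)={}&[U(\hat z'+w')-U(\hat z+w')]-[U(\hat z')-U(\hat z)]\\&+[U(\hat z+w')-U(\hat z+w)]-[(w'-w)p].\end{aligned}$$

The first two brackets both lie between $0$ and $\hat z'-\hat z$. The last two both lie in $[0,w'-w]$. Therefore

$$L'|p'-p|\le\tfrac\eta4|\hat z'-\hat z|+(L'-L). \tag{8}$$

A *period* of arc $e=(i,j)$ begins just after a bid on $e$ is processed. It includes all later steps of $j$ up to and including the one that processes the next bid on $e$, or up to the present if there is none. Its *drift* is the lot announced in the opening bid times the total variation of $p_j$ over the period.

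Let $D$ be the sum of the drifts of all periods of all arcs. The step considered in (8) contributes $L|p'-p|\le L'|p'-p|$ to $D$. Each transfer changes at most two planned flows, so the terms $|\hat z'-\hat z|$ sum to at most $2V$ over all sink steps. Thus

$$D\le\eta V/2+\Lambda. \tag{9}$$

*2) Refreshes.* A refresh responds to an alarm on an open arc. Since channels preserve order, this alarm belongs to the period opened by the preceding bid on that arc. By Proposition 2, the drift of the period exceeds $\eta$ times the lot of the refresh. Different refreshes correspond to different periods, so

$$R\le D/\eta\le V/2+\Lambda/\eta. \tag{10}$$

*3) Transfers.* Define

$$\Psi_j(z,w)=\int_0^1U_j(z+tw)\,dt,\qquad \Psi=\sum_j\Psi_j(\hat z_j,w_j).$$

Initially $\Psi=0$. The function $\Psi_j$ is non-decreasing in $w$ and concave in $z$. For $w>0$, its derivative in $z$ is the price (3). A sink step therefore changes $\Psi$ by at least

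$$\Psi_j(\hat z',w')-\Psi_j(\hat z,w')\ge p'(\hat z'-\hat z).$$

This lower bound is zero for a bid that does not come from a transfer.

A bid from a transfer changes $u_e$ by some $\sigma$, using a quote $v$. By Proposition 2, $|\sigma|$ is the lot announced in the preceding bid, and $v$ is $c_e$ times the price at the start of the period opened by that bid. Processing the new bid thus changes $\Psi$ by at least $\sigma v$ minus the drift of this period.

Over all bids sent by transfers, the products $\sigma v$ sum to at least $\eta V$. Undelivered bids account for at most $\Lambda$ of this sum, since there is at most one on each arc. Hence

$$\Psi\ge\eta V-\Lambda-D.$$

On the other hand, $U_j(z)\le z$ and $\hat z_j\le z_j(x)+L_j$ give

$$\Psi\le\sum_j(\hat z_j+w_j/2)\le S+\Lambda+2\Lambda/\eta.$$

Using (9) and $\eta\le1/3$, we obtain $\eta V/2\le S+3\Lambda/\eta$. With (10), this yields

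$$V+R\le3S/\eta+10\Lambda/\eta^2. \tag{11}$$

*4) Lots.* Initially $\Lambda=\rho S$. Doubling a lot $\ell$ at source $i$ adds $d_i\ell$ to $\Lambda$, and it follows $\kappa d_i$ moves with that lot. In both versions, therefore,

$$\Lambda\le\rho S+\eta\rho(V+R)\le4\rho S+\delta\Lambda/5.$$

Since $\delta\le1$, we get $\Lambda\le5\rho S=\eta\delta S/10$. Substitution in (11) gives $V+R\le4S/\eta$. ∎

**Corollary 1:** Let $0<\varepsilon\le C$, and run Robust RAP Auction with both accuracy parameters equal to $\varepsilon/3$. Every execution has $O(|E|(C/\varepsilon)^3\log(2C/\varepsilon))$ steps.

If all messages on arcs outside a set $E_0$ are eventually delivered, the final cost is within $\varepsilon S$ of the best cost attainable with the same flows on $E_0$. If $E_0=\emptyset$, the final prices, expressed in the original units, satisfy

$$0\le F(x)-q(p)\le\varepsilon S.$$

This last bound remains true when the unassigned supply is placed arbitrarily.

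*Proof:* The number of steps is bounded by Proposition 3. After the last step, all arcs outside $E_0$ are idle. Apply (2) and $\|x-y\|_1\le2S$.

For the duality gap, let $y$ send each supply along an arc maximizing $c_ep_j$. Then $F(x)-q(p)$ is the sum of the left sides of (5) over all sinks and of (7) over all sources. The same estimate applies. Assigning the remaining supply cannot increase $F$, and weak duality keeps the gap non-negative. ∎

## V. A LOWER BOUND ON COMMUNICATION

The following bound holds in the model of Section III even if every node knows the whole instance and messages have unlimited length.

**Proposition 4:** Let $0<\varepsilon\le C/72$ and $0<\delta\le C/72^2$, and put

$$n=\left\lfloor\tfrac1{24}\min\left\{C/\varepsilon,\sqrt{C/\delta}\right\}\right\rfloor.$$

For every integer $m\ge n$, there is an instance with two sources, unit gains, piecewise linear costs and $|E|=2m+n+1$ on which every deterministic $(\varepsilon,\delta)$-robust protocol has an execution that delivers

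$$\Omega\!\left(|E|\,\frac C\delta\,\min\left\{\frac{C^2}{\varepsilon^2},\frac C\delta\right\}\right)$$

messages. For $\delta\le\varepsilon^2/C$, this is $\Omega(|E|C^3/(\varepsilon^2\delta))$.

*Proof:* By scaling, take $C=1$. We may assume that the protocol has no infinite execution. The instance is as follows.

- There are two sources, $a$ and $b$, each with supply $3n$. Thus $S=6n$.
- There are $m$ *middle sinks*, each adjacent to both sources, with cost $-\min\{z,4n/m\}$.
- There are $n+1$ further sinks, the *reservoirs* $k=0,\dots,n$. Reservoir $k$ has cost $-\frac{n+k}{3n}z$. Its only arc comes from $a$ if $k$ is even, and from $b$ if $k$ is odd.

The adversary will serve one reservoir at a time. Flow between reservoirs must then pass through a small imbalance in the rest of the network, and the adversary will keep the net transport slow.

Let $r_k$ be the flow into reservoir $k$. Define the *imbalance* and the *shortfall* by

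$$I=2n-\sum_kr_k,\qquad\Gamma=\sum_{j\text{ middle}}\max\{4n/m-z_j,0\}.$$

The supply outside the reservoirs is $4n+I$, so $\Gamma\ge-I$. Put $B=6\delta S$. The choice of $n$ gives

$$n\ge3,\qquad\varepsilon\le\frac1{24n},\qquad\delta S\le\frac1{96n},\qquad B\le\frac1{48}. \tag{12}$$

For $-1\le k\le n$, define

$$H_k=\sum_{l>k}(r_l-1),\qquad J_k=H_k+I=n+k-\sum_{l\le k}r_l.$$

Thus $H_k$ depends only on reservoirs above $k$, and $J_k$ only on the others. For $0\le k\le n$,

$$r_k+I=1+J_{k-1}-H_k. \tag{13}$$

A *visit to $k$* has two parts. First, deliver messages on the arc of reservoir $k$ until it is idle. Then deliver messages on that arc and on the middle arcs until all of them are idle. Visits are finite, and a visit to $k$ changes no $r_l$ with $l\ne k$. Call the visit *good* if it ends with

$$r_k\ge1/2,\qquad\Gamma\le B,\qquad|I|\le B.$$

Finally, set $\beta=5B/n=180\delta$ and $\nu=\lfloor1/(8\beta)\rfloor$. Since $1/(8\beta)\ge1$, we have $\nu\ge1/(2880\delta)$.

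Initially, $H_l\le0$ for $0\le l\le n$. Apply Lemma 4 below successively with $h=0,\frac14,\dots,\frac{n-1}4$. The resulting execution delivers at least $mn^2\nu/16$ messages. Since $|E|\le4m$ and $n\ge\frac1{48}\min\{1/\varepsilon,1/\sqrt\delta\}$, the claim follows. ∎

**Lemma 2:** After any visit to $k$, we have $I\le B$ and $\min\{\Gamma,r_k\}\le B$. If $J_{k-1}\ge h$ and $H_k\le h+\frac14$ before the visit, for some $h$, then the visit is good.

*Proof:* Let $t=\min\{\Gamma,r_k\}$. Moving $t$ units from reservoir $k$ to unfilled middle sinks changes only idle arcs. This change has $\ell_1$-length $2t$ and lowers the cost by at least $t/3$. By (2) and (12), $t\le6\delta S=B$.

Suppose $I>0$. The source adjacent to $k$ has at least $3n-\sum_lr_l=n+I$ units outside the reservoirs. Move $I$ of them into reservoir $k$. Some middle sinks may now fall below their former useful levels $\min\{z_j,4n/m\}$, by at most $I$ in total.

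These levels sum to at most $4n$, and exactly $4n$ units remain outside the reservoirs. Both sources are adjacent to every middle sink. We can therefore restore the levels by moving at most $I$ units that are unassigned or in excess of those levels. The whole change uses idle arcs, has length at most $4I$, and lowers the cost by at least $I/3$. By (2) and (12), $I\le B$.

For the last assertion, the visit changes neither $J_{k-1}$ nor $H_k$. By (13), $r_k\ge\frac34-B\ge\frac12>B$. Hence $\Gamma\le B$, and $I\ge-\Gamma\ge-B$. ∎

**Lemma 3:** A visit to $k+1$ that immediately follows a good visit to $k$ delivers at least $m/8$ messages.

*Proof:* By symmetry, suppose reservoir $k$ is adjacent to $a$. Consider the end of the first part of the visit to $k+1$. Only $b$ and reservoir $k+1$ have acted during this part. Thus the arcs of both reservoirs and all middle arcs of $a$ are idle. No middle flow has changed, so

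$$\sum_{j\text{ middle}}\min\{x_{bj},4n/m\}\ge(4n-\Gamma)-3n\ge n-B.$$

Suppose fewer than $m/8$ middle arcs of $b$ are busy. Its idle middle arcs then carry at least $n-B-n/2\ge1/2$.

Take half a unit of $a$'s flow out of reservoir $k$ and use it to replace half a unit of $b$'s flow on these idle arcs. Send the released half unit to reservoir $k+1$. This change uses only idle arcs, has length $2$, and lowers the cost by $1/(6n)$. But (12) gives $2\varepsilon+\delta S<1/(6n)$, contradicting (2).

So at least $m/8$ middle arcs are busy, and the second part of the visit delivers a message on each of them. ∎

**Lemma 4:** Let $0\le h\le n-1$. From any reachable state with $H_l\le h$ for $0\le l\le n$, there is a schedule that delivers at least $mn\nu/16$ messages and ends with $H_l\le h+\frac14$ for $0\le l\le n$.

*Proof:* The adversary walks along the reservoirs, beginning with a visit to $0$. For $0\le l<n$, *gate* $l$ lies between positions $l$ and $l+1$. A gate is *spent* once this walk has ascended it $\nu$ times. Define the thresholds

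$$\theta_k=B-\beta\cdot\#\{\text{unspent gates }l<k\}.$$

Each threshold is non-decreasing in time. While more than $n/2$ gates are unspent, the adversary, at position $k$, applies the first applicable rule:

1. *Repair.* If $k<n$ and $H_k<h+B$, visit $k+1$ and then $k$. The position remains $k$.
2. *Ascent.* If $I\le\theta_k$, move to $k+1$ and visit it.
3. *Descent.* Otherwise, move to $k-1$ and visit it.

We prove by induction that the following hold after the first visit and after every rule, where $k$ is the current position.

- (A) $J_l\ge h$ for $-1\le l<k$.
- (B) The last visit, which was to $k$, was good.
- (C) $H_l\le h+\frac14$ for $0\le l\le n$.

The first visit changes no $H_l$ with $l\ge0$, and $J_{-1}=n-1\ge h$. Lemma 2 gives the base case.

Property (B) keeps the walk within range. At $0$ we have $I\le B=\theta_0$, so there is no descent. At $n$ we have $\theta_n<B-5B/2<I$, so there is no ascent.

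*Preservation of (A) and (B).* At an ascent from $k$, the repair rule did not apply, so $J_k=H_k+I\ge h$. The visit to $k+1$ changes no $J_l$ with $l\le k$, and (A) persists. A descent or a repair changes none of the $J_l$ required by (A) at the resulting position. After an ascent or a descent, (B) follows from (A), the previous instance of (C), and Lemma 2.

Before a repair, $J_k<h+2B$. The visit to $k+1$ changes neither $J_k$ nor $H_{k+1}$. By Lemma 2, it ends in one of two cases:

- $\Gamma\le B$, in which case $H_k=J_k-I\le h+3B$;
- $r_{k+1}\le B$, in which case $H_k=H_{k+1}+r_{k+1}-1<h$.

In both cases $H_k\le h+3B\le h+\frac14$. The return visit to $k$ is therefore good, and the repair ends with

$$H_k\le h+3B. \tag{14}$$

*Preservation of (C).* We have $H_n=0$. Fix a gate $l$. Let $Y=H_l$ when the position is at most $l$, and $Y=J_l$ otherwise. Only three kinds of rule can change $Y$:

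- A repair at $l$ leaves $Y\le h+3B$, by (14).
- An ascent of gate $l$ adds $I\le\theta_l$.
- A descent through gate $l$ adds $-I<-\theta_{l+1}$.

Here $I$ and the thresholds are evaluated just before the rule is applied.

Start from the last repair at $l$, or from the beginning of the walk if there was none. At that moment $Y\le h+3B$ and the position is at most $l$. Later crossings of the gate alternate, beginning with an ascent. Pair each ascent with the following descent.

Since thresholds never decrease, a pair adds at most the value of $\theta_l-\theta_{l+1}$ at the time of its ascent. This value is $\beta$ if the gate was unspent, and $0$ otherwise. All pairs together thus add at most $\nu\beta\le1/8$. A final unpaired ascent adds at most $B$. By (B), $H_l\le Y+B$, so

$$H_l\le h+5B+\tfrac18\le h+\tfrac14.$$

This completes the induction.

By Lemma 3, every ascent and every repair delivers at least $m/8$ messages. An infinite walk would contain infinitely many of these and give an infinite execution. So the walk stops, with at least $n/2$ gates spent. It has then made at least $n\nu/2$ ascents, and (C) holds. ∎

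**Corollary 2:** For $0<\varepsilon\le C/72$, there is an instance on which every deterministic $(\varepsilon,0)$-robust protocol has an infinite execution.

*Proof:* Fix $m=n$. For $0<\delta\le\varepsilon^2/C$, the instance in Proposition 4 does not depend on $\delta$. An $(\varepsilon,0)$-robust protocol is $(\varepsilon,\delta)$-robust for all these $\delta$, so it has arbitrarily long executions. At most $2|E|$ deliveries are possible at each step, and König's lemma gives an infinite execution. ∎

## VI. CONCLUSION

For bounded marginal values and fixed accuracy, RAP can be solved under total asynchronism with a number of messages linear in the number of arcs. The allocation stays nearly optimal given the flows on whichever links fall silent. In the model of Section III, with $S/|E|$ known and sufficiently many arcs, the deterministic message complexity of $(\varepsilon,\delta)$-robustness is $\Theta(|E|C^3/(\varepsilon^2\delta))$ for $\varepsilon\le C/72$ and $\delta\le\varepsilon^2/C$. The exact complexity for larger $\delta$ remains open, as does the need for the logarithm when $S/|E|$ is unknown.

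## REFERENCES

[1] A. K. Bangla and D. A. Castañón, "Asynchronous auction for distributed nonlinear resource allocation," *IEEE Conf. Decision and Control*, 2011.

[2] A. K. Bangla and D. A. Castañón, "Pseudo-polynomial auction algorithm for nonlinear resource allocation," *American Control Conf.*, 2011.

[3] D. P. Bertsekas and D. A. Castañón, "Parallel synchronous and asynchronous implementations of the auction algorithm," *Parallel Computing*, vol. 17, 1991.

[4] P. Tseng and D. P. Bertsekas, "An ε-relaxation method for separable convex cost generalized network flow problems," *Math. Programming*, vol. 88, 2000.

[5] L. A. Végh, "Concave generalized flows with applications to market equilibria," *Math. Oper. Res.*, vol. 39, 2014.

[6] S. Jiang, L. Li, A. Sidford and C. Zhang, "Two-sparse finite-sum optimization," arXiv:2612.06765, 2026.

[7] B. Awerbuch and R. Khandekar, "Stateless distributed gradient descent for positive linear programs," *STOC*, 2008.

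[8] Z. Allen-Zhu and L. Orecchia, "Using optimization to solve positive LPs faster in parallel," arXiv:1407.1925, 2014.

[9] A. Bernstein, A. Gupta and Z. Wang, "Distributed load balancing on unrelated machines," arXiv:2607.10075, 2026.

[10] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, 1985.

[11] B. Awerbuch, B. Patt-Shamir, D. Peleg and M. Saks, "Adapting to asynchronous dynamic networks," *STOC*, 1992.

[12] Y. K. Cheung and R. Cole, "Amortized analysis of asynchronous price dynamics," arXiv:1806.10952, 2018.

[13] X. Wu, C. Liu, S. Magnússon and M. Johansson, "Delay-agnostic asynchronous coordinate update algorithm," arXiv:2305.08535, 2023.

[14] M. Doostmohammadian and S. Pequito, "Distributed allocation and resource scheduling algorithms resilient to link failure," arXiv:2510.18273, 2025.

[15] Y. Afek, B. Awerbuch, E. Gafni, Y. Mansour, A. Rosén and N. Shavit, "Slide—the key to polynomial end-to-end communication," *J. Algorithms*, vol. 22, 1997.

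[16] B. Awerbuch and T. Leighton, "Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks," *STOC*, 1994.

[17] J. Blikstad and P. Kiss, "Incremental (1−ε)-approximate dynamic matching in O(poly(1/ε)) update time," *ESA*, 2023.
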